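# Coded Graph Analytics with Graph-Dependent Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded graph processing, $K$ servers Map each vertex $r$ times on average and then exchange coded intermediate values. Prakash, Reisizadeh, Pedarsani and Avestimehr showed that the optimal communication load on an Erdős–Rényi graph $\mathrm{ER}(n,p)$ with $p=\omega(1/n^2)$ is asymptotically $\frac pr(1-\frac rK)$, provided that tasks are allocated without seeing the graph. They left graph-dependent allocation open. We study it in their model, with integers $1\le r<K$ fixed as $n\to\infty$.

We prove that their trade-off remains optimal among all graph-dependent allocations if and only if $np\to\infty$. In that regime, for $p$ bounded away from $1$, seeing the graph saves a fraction of order $(np)^{-1/2}$ of the load. Our upper and lower bounds on the coefficient agree up to a factor $1+o(1)$ as $K\to\infty$, uniformly in $r$. When $np$ tends to a positive constant, a simple scheme strictly beats the earlier trade-off, and its saving is optimal within an absolute constant factor. If that constant and $r$ then grow in proportion to $K$, we obtain the exact limiting trade-off.

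## I. Introduction

A vertex-centric graph algorithm updates each vertex from data held by its neighbors. When the graph is spread over several servers, much of this data must cross the network. One can reduce the traffic by placing neighboring vertices together, or by repeating computations so that one coded message serves several receivers. This paper asks how much the two methods achieve in combination.

The second method was analyzed by Prakash et al. [1]. Their main theorem states that, for $\mathrm{ER}(n,p)$ with $p=\omega(1/n^2)$,

$$\lim_{n\to\infty}\frac{L^*(r)}p=\frac1r\Big(1-\frac rK\Big).\tag{1}$$

Here $L^*(r)$ is the least expected load of an allocation fixed before the graph is drawn. They also define the optimal load for an individual graph, note that finding it is NP-hard, and propose graph-dependent allocation as a future direction.

Two difficulties arise once the allocation depends on the graph. A converse must hold for exponentially many allocations at once, including those that give different vertices different numbers of copies. A scheme must exploit irregularities of the graph while keeping the demands within each multicast group balanced enough for coding.

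Let $\widehat L(r)$ be the expected optimal load with graph-dependent allocation, and let $m=\min\{r,K-r\}$. For fixed $K,r$, with $np\to\infty$ and $p$ bounded away from $1$, we show that

$$\widehat L(r)=\frac pr\Big(1-\frac rK\Big)-\frac{C_n}{r}\sqrt{\frac{p(1-p)}n},$$

where all limit points of $C_n$ are positive and finite. As $K\to\infty$, they all equal

$$(1+o(1))\sqrt{K(1+1/m)}\;\varphi\big(\Phi^{-1}(r/K)\big),$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This extends the converse in (1) to every graph-dependent allocation when $np\to\infty$, and identifies the next term. For bounded average degree, we show that the leading term itself changes.

**Related Work.** The coded Shuffle of [1] builds on Li et al. [2]. For a prescribed allocation, Yu et al. [3] gave a general lower bound. Wang and Wu [4], following the three-server result of [5], gave conditions under which messages of unequal lengths attain it. Lemmas 1 and 6 below are the graph versions of these known facts, and we prove them for completeness. Our contribution is the optimization over allocations. Recent work on allocation and replication without a coded Shuffle includes [6], [7].

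For $r=1$, the problem is related to extremal cuts of random graphs. Dembo, Montanari and Sen [8] and Sen [9] expressed the square-root corrections for such cuts through Gaussian optimization problems. Lemma 4 is a reduction of that kind, proved by Lindeberg's method [10].

Our Gaussian problem asks for $K$ compatible submatrices with a large total sum. The case of one submatrix is studied in [11]–[13]. The proof of Lemma 5 draws on Frieze's combination of moment estimates with concentration [14], and on the control of subrectangles in submatrix detection [15]. Lemma 3 is a centered version of the correlation-gap bound for uniform matroids [16].

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. Throughout,

$$d=np,\quad \lambda=\frac dK,\quad \mu=\frac rK,\quad m=\min\{r,K-r\},\quad \nu=\frac mK,\quad \ell=\log\frac e\nu .$$

Unless stated otherwise, asymptotic notation refers to $n\to\infty$, and its constants may depend on $K$ and $r$. Limits in $K$ are always taken after the limit in $n$.

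## II. Problem Setting

### A. Computation Model

The graph $\mathcal G\sim\mathrm{ER}(n,p)$ has vertex set $\mathcal V=[n]$. Each unordered pair, loops included, is an edge independently with probability $p$. Write $a_{ij}=a_{ji}$ for the edge indicators and $e(B,C)=\sum_{i\in B,j\in C}a_{ij}$.

Whenever $a_{ij}=1$, Mapping vertex $j$ produces a $T$-bit value $v_{i,j}$ that is needed to Reduce vertex $i$. As in the converse of [1], these values are independent and uniform. We assume that $r$ divides $T$ and that $K\binom Kr$ divides $n$.

### B. Distributed Implementation

An allocation $A\in\mathcal A(r)$ gives server $k$ a Map set $\mathcal M_k$ of size $rn/K$ and a Reduce set $\mathcal R_k$ of size $n/K$. The Map sets cover $\mathcal V$, and the Reduce sets partition it.

Server $k$ broadcasts a message $X_k$ computed from the values it has Mapped. From the messages and its own values, it must recover all values needed by $\mathcal R_k$. The code may depend on the graph. The least total message length, divided by $n^2T$, is $L_A(r,G)$.

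For a given allocation, define

$$\mathcal S_j=\{k:j\in\mathcal M_k\},\quad s_j=|\mathcal S_j|,\quad N_{jk}=e(\mathcal R_k,\{j\}),\quad U_j=\sum_{k\notin\mathcal S_j}N_{jk}.$$

Then $\sum_js_j=rn$, and $U(A)=\sum_jU_j$ counts the values that must be delivered. For fixed Reduce sets and fixed $j$, the variables $N_{j1},\dots,N_{jK}$ are independent copies of $N\sim\mathrm{Bin}(n/K,p)$, whose mean is $\lambda$.

### C. Problem Formulation

The quantity in (1) and the one studied here are

$$L^*(r)=\min_{A\in\mathcal A(r)}\mathbb E\,L_A(r,\mathcal G),\qquad \widehat L(r)=\mathbb E\min_{A\in\mathcal A(r)}L_A(r,\mathcal G).$$

Define the *saving* $\Delta_n$ by

$$\widehat L(r)=\frac pr\Big(1-\frac rK\Big)-\frac{\Delta_n}{rn},\qquad\text{that is,}\qquad rn\widehat L(r)=d(1-\mu)-\Delta_n .$$

The converse of [1] gives $L^*(r)\ge\frac pr(1-\frac rK)$ for every $n$. A positive saving therefore improves on every allocation fixed in advance.

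## III. Main Results

Our first result treats growing average degree.

**Theorem 1.** For all integers $1\le r<K$ there are constants $0<c^-_{K,r}\le c^+_{K,r}<\infty$ such that, whenever $K,r$ are fixed and $d=np\to\infty$,

$$c^-_{K,r}\sqrt{d(1-p)}-o(\sqrt d)\le\Delta_n\le c^+_{K,r}\sqrt{d(1-p)}+o(\sqrt d).$$

As $K\to\infty$, uniformly in $1\le r<K$,

$$c^\pm_{K,r}=(1+o(1))\sqrt{K\Big(1+\frac1m\Big)}\;\varphi\big(\Phi^{-1}(r/K)\big).\tag{2}$$

*Remark 1.* If only the Map sets may depend on the graph, the argument of Section V bounds the coefficient by $\sqrt K\varphi(\Phi^{-1}(r/K))$. The factor $\sqrt{1+1/m}$ thus requires adapting the Reduce sets as well.

The next two results treat bounded average degree. In their statements, $d$ denotes the limit of $np$ and $\lambda=d/K$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Fix integers $1\le r<K$, suppose $np\to d\in(0,\infty)$, and put

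$$\tau=\frac{\ell}{\log(1+\sqrt{\ell/\lambda})},\qquad \Gamma=\min\{d(1-\mu),\,m\tau\}.$$

Then $c\,\Gamma\le\liminf\Delta_n\le\limsup\Delta_n\le17\,\Gamma$.

**Theorem 3.** Under the assumptions of Theorem 2, let $\xi\sim\mathrm{Poisson}(\lambda)$ and

$$\Psi=\max_{t\in\{0,1,2,\dots\}}\big\{K\,\mathbb E\min(\xi,t)-rt\big\}.$$

Then

$$\Psi-5\sqrt{d\log K}\le\liminf rn\widehat L(r)\le\limsup rn\widehat L(r)\le\Psi+\sqrt{d/2}.$$

*Remark 2.* Let $n\to\infty$ and then $K\to\infty$, with $\lambda>0$ and $\mu\in(0,1)$ fixed. Theorem 3 and (1) give the exact limit

$$\frac{\widehat L(r)}{L^*(r)}\longrightarrow\frac{\max_t\{\mathbb E\min(\xi,t)-\mu t\}}{\lambda(1-\mu)}.$$

For $d=K$ and $r=K/2$, this is $1-2/e\approx0.26$. The limit is zero exactly when $\mu\ge1-e^{-\lambda}$.

**Corollary 1.** Fix integers $1\le r<K$ and let $p=\omega(1/n^2)$. Then $\widehat L(r)/p\to\frac1r(1-\frac rK)$ if and only if $np\to\infty$.

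## IV. Proposed Schemes and Proof of Achievability of Theorem 1

### A. Proposed Schemes

Both schemes Map every vertex exactly $r$ times, and they use the same Shuffle.

**Coded Shuffle.** For a set $Q$ of $r+1$ servers and $k\in Q$, let

$$z_{Q,k}=\sum_{j:\,\mathcal S_j=Q\setminus\{k\}}N_{jk},\qquad z_Q=\sum_{k\in Q}z_{Q,k}.$$

**Lemma 1** (cf. [4]). If $s_j=r$ for all $j$ and $rz_{Q,k}\le z_Q$ for all $Q$ and $k\in Q$, then $rn^2L_A(r,G)\le U(A)$.

*Proof.* Split each value into $r$ equal segments. Within $Q$, server $s$ will send $y_s=z_Q-rz_{Q,s}\ge0$ packets, each one segment long. Since $\sum_{s\in Q\setminus\{k\}}y_s=rz_{Q,k}$, we can assign exactly $y_s$ of the segments needed by $k$ to each sender $s\ne k$.

Each packet of $s$ is the XOR of one assigned segment for every $k\in Q\setminus\{s\}$. The sender knows all these segments, and each receiver knows all except its own. The number of packets is $\sum_{s\in Q}y_s=z_Q$, and $\sum_Qz_Q=U(A)$. ∎

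The hypothesis on the $z_{Q,k}$ holds whenever they all lie within a factor $1\pm\frac1{2r+1}$ of a common number.

**Greedy Allocation.** Fix the Reduce sets in advance. Map each vertex $j$ at the $r$ servers with the largest $N_{jk}$, breaking ties uniformly and independently. Then rebalance: while some $k,k'$ satisfy $|\mathcal M_k|>rn/K>|\mathcal M_{k'}|$, move a vertex of $\mathcal M_k\setminus\mathcal M_{k'}$ from $k$ to $k'$.

**Best Regular Allocation.** Call an allocation *regular* if each $r$-subset of $[K]$ equals $\mathcal S_j$ for exactly $n/\binom Kr$ vertices. From the set $\mathcal A_{\rm reg}$ of regular allocations, choose one that minimizes $U(A)$.

### B. Proof of Achievability of Theorem 1

For an integrable random variable $\xi$, let $\gamma(\xi)$ be the expected sum of the $r$ largest of $K$ independent copies of $\xi$, minus $r\mathbb E\xi$. The following lemma is proved in Appendix A.

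**Lemma 2.** If $\liminf np>0$, the greedy allocation gives $\Delta_n\ge\gamma(N)-o(\sqrt d)$.

To estimate $\gamma$, let $J_\xi(\alpha)$ be the integral of the quantile function of $\xi-\mathbb E\xi$ over $[1-\alpha,1]$. With $q(t)=\mathbb P(\xi>t)$, it has the standard forms

$$J_\xi(\alpha)=\int_{\mathbb R}\big(\min\{q(t),\alpha\}-\alpha q(t)\big)dt=\inf_t\{\alpha t+\mathbb E(\xi-t)_+\}-\alpha\mathbb E\xi.\tag{3}$$

For $0<\alpha<1$, the infimum is attained at a $(1-\alpha)$-quantile. For a standard normal $Z$, we have $J_Z(\alpha)=\varphi(\Phi^{-1}(\alpha))$.

**Lemma 3.** $\gamma(\xi)\ge(1-1/\sqrt{2m})\,KJ_\xi(\mu)$.

*Proof.* Counting the copies above each level gives $\gamma(\xi)=\int\psi(q(t))\,dt$, where $\psi(q)=\mathbb E\min\{\mathrm{Bin}(K,q),r\}-rq$. This is the Bernstein polynomial of a concave function, so it is concave. It vanishes at $0$ and $1$. Since $r(1-\mu)\ge m/2$,

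$$\psi(\mu)=r(1-\mu)-\tfrac12\mathbb E|\mathrm{Bin}(K,\mu)-r|\ge r(1-\mu)-\tfrac12\sqrt{r(1-\mu)}\ge\Big(1-\frac1{\sqrt{2m}}\Big)r(1-\mu).$$

The function $K(\min\{q,\mu\}-\mu q)$ vanishes at $0$ and $1$, equals $r(1-\mu)$ at $\mu$, and is linear on either side of $\mu$. Concavity and (3) finish the proof. ∎

We next pass to Gaussian weights. Let $W$ be a standard Gaussian vector indexed by unordered pairs, loops included. Write $W(B,C)=\sum_{i\in B,j\in C}W_{ij}$. Define the vector $u_A$, with entries in $\{0,1,2\}$, by $\langle W,u_A\rangle=\sum_kW(\mathcal R_k,\mathcal M_k)$. Its entries sum to $\mu n^2$. For a nonempty deterministic family $\mathcal B\subseteq\mathcal A(r)$, put

$$c_n(\mathcal B)=n^{-3/2}\,\mathbb E\max_{A\in\mathcal B}\langle W,u_A\rangle .$$

**Lemma 4.** For $d\ge1$,

$$\mathbb E\min_{A\in\mathcal B}U(A)=nd(1-\mu)-n\sqrt{d(1-p)}\,c_n(\mathcal B)+O(nd^{1/3}).$$

*Proof.* Since $U(A)=e(\mathcal V,\mathcal V)-\langle a,u_A\rangle$, the left side equals $nd(1-\mu)-\mathbb E\max_A\langle a-p\mathbf 1,u_A\rangle$.

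We have $|\mathcal B|\le(K2^K)^n$. So the function $\beta^{-1}\log\sum_Ae^{\beta\langle x,u_A\rangle}$ is within $O(n/\beta)$ of $\max_A\langle x,u_A\rangle$. Its third derivative in any coordinate is $O(\beta^2)$.

Replace the coordinates $a_{ij}-p$ by $\sqrt{p(1-p)}\,W_{ij}$, one at a time. The first two moments agree and the third absolute moments are $O(p)$. By Taylor's theorem, the expectation changes by $O(\beta^2n^2p)$ in total. Take $\beta=d^{-1/3}$. ∎

The main estimate is the following lemma, proved in Section IV-C.

**Lemma 5.** For each integer $m\ge1$ there is a constant $C_m$ such that, for $K\ge3m$, $r\in\{m,K-m\}$ and $h=\log(K/m)$,

$$\liminf_{n\to\infty}c_n(\mathcal A_{\rm reg})\ge\big(1-C_mh^{-1/8}\big)\sqrt{\frac{2m(m+1)h}K}.$$

Now let $d\to\infty$. The central limit theorem and uniform integrability give

$$\gamma(N)=\gamma(Z)\sqrt{d(1-p)/K}+o(\sqrt d).$$

This also holds along subsequences where $d(1-p)$ is bounded, since both main terms are then $O(1)$. By Lemma 2, the coefficient $\gamma(Z)/\sqrt K$ is achievable.

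For a fixed regular allocation, each $z_{Q,k}$ is a sum of independent variables in $[0,2]$, with mean $nd/(K\binom Kr)$. Apply the Chernoff bound and a union bound over $e^{O(n)}$ allocations. With probability $1-e^{-\Omega(nd)}$, Lemma 1 applies to all regular allocations at once. The load is always at most $1$, so Lemma 4 gives

$$\Delta_n\ge\sqrt{d(1-p)}\,c_n(\mathcal A_{\rm reg})-O(d^{1/3}).$$

We may therefore take

$$c^-_{K,r}=\max\Big\{\gamma(Z)/\sqrt K,\ \liminf_nc_n(\mathcal A_{\rm reg})\Big\},$$

which is positive by Lemma 3.

To prove the lower estimate in (2) uniformly, it suffices to consider sequences with $K\to\infty$ along which $m\to\infty$ or $m$ is constant. The first case follows from Lemma 3. The second follows from Lemma 5 and

$$\varphi(\Phi^{-1}(\mu))=\varphi(\Phi^{-1}(\nu))\sim\nu\sqrt{2\log(1/\nu)}\qquad(\nu\to0).\tag{4}$$

This proves achievability. ∎

### C. Proof of Lemma 5

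We use Gaussian concentration [17]: if $F$ is $\sigma$-Lipschitz, then $\log\mathbb Ee^{s(F(W)-\mathbb EF(W))}\le s^2\sigma^2/2$. Consequently, the expected maximum of $M$ such centered variables is at most $\sigma\sqrt{2\log M}$.

Complementing all Map sets preserves regularity. It replaces $\langle W,u_A\rangle$ by $W(\mathcal V,\mathcal V)-\langle W,u_A\rangle$. As $W$ is centered and has the same law as $-W$, we may assume $r=m$.

In this proof, implicit constants depend only on $m$, and $n$ is large in terms of $K$. Put

$$b=\frac nK,\qquad \Lambda=mnb,\qquad \theta^2=\frac{2(m+1)nh}{\Lambda}=\frac{2h}b\Big(1+\frac1m\Big).$$

Let $E_A$ be the support of $u_A$. For a set $E$ of unordered pairs, let $W(E)$ be the sum of the corresponding coordinates. We will plant a good allocation and show that this changes the law of $W$ too little to affect the leading order of the maximum.

*Step 1: Planting.* Let $A,A'$ be independent uniform regular allocations, independent of $W$. Let $\mathsf D$ be the relative entropy of the law of $\widetilde W=W+\theta\mathbf 1_{E_A}$ with respect to the law of $W$.

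The function $F(x)=\max_{B\in\mathcal A_{\rm reg}}\langle x,u_B\rangle$ is $\sqrt{2\Lambda}$-Lipschitz, and choosing $B=A$ shows $\mathbb EF(\widetilde W)\ge\theta\Lambda$. For $s>0$, the variational formula for relative entropy gives

$$s\big(\mathbb EF(\widetilde W)-\mathbb EF(W)\big)\le\mathsf D+\log\mathbb Ee^{s(F(W)-\mathbb EF(W))}\le\mathsf D+s^2\Lambda.$$

Hence

$$\mathbb EF(W)\ge\theta\Lambda-2\sqrt{\Lambda\mathsf D}.\tag{5}$$

Write $\mathcal C=E_A\cap E_{A'}$. The Gaussian likelihood ratio gives

$$\mathsf D=\mathbb E_{A,W}\log\mathbb E_{A'}\exp\big(\theta W(E_{A'})+\theta^2|\mathcal C|-\theta^2|E_{A'}|/2\big).$$

By Jensen's inequality, we may average over the coordinates of $W$ outside $E_A$ inside the logarithm. This yields

$$\mathsf D\le\mathbb E\log\mathbb E_{A'}e^{\theta W(\mathcal C)+\theta^2|\mathcal C|/2}\le\theta\,\mathbb E\max_{A'}W(\mathcal C)+\mathbb E\log\mathbb E_{A'}e^{\theta^2|\mathcal C|/2}.\tag{6}$$

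*Step 2: Describing the overlap.* Fix $A$ and $\eta\in(0,1]$. Consider the $2K$ rectangles $P\times P'$ of the form $\mathcal R_k\times\mathcal M_k$ or $\mathcal M_k\times\mathcal R_k$. Each rectangle and each $l\in[K]$ define a *cell*

$$(P\cap\mathcal R'_l)\times(P'\cap\mathcal M'_l),$$

where $\mathcal R'_l,\mathcal M'_l$ are the sets of $A'$. The unordered pairs covered by the cells are exactly those in $\mathcal C$. Summed over all cells, the first sides have total size $(m+1)n$ and the second sides have total size $m(m+1)n$.

Call a cell *heavy* if both sides have size at least $\eta b$. There are at most $(m+1)K/\eta$ heavy cells. The area of any other cell is at most $\eta b$ times the sum of its side lengths. The other cells therefore have total area at most $\eta b(m+1)^2n=O(\eta\Lambda)$.

The *pattern* $\pi$ of $A'$ records which cells are heavy, together with both sides of each heavy cell. These sides are subsets of the known sets $P$ and $P'$, so each heavy cell admits at most $2^{(m+1)b}$ choices. The number of patterns is thus at most

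$$2^{2K^2}\,2^{(m+1)^2n/\eta}=e^{O(n/\eta)}.$$

Let $\mathcal C_\pi\subseteq\mathcal C$ be the set of pairs covered by heavy cells. It is determined by $\pi$, and $|\mathcal C\setminus\mathcal C_\pi|=O(\eta\Lambda)$.

*Step 3: Probability of a pattern.* Fix a pattern $\pi$ that occurs. Let $I_l$ and $I_l'$ be the unions of the first and second sides of its heavy cells with index $l$. Every $A'$ with this pattern satisfies $I_l\subseteq\mathcal R'_l$ and $I'_l\subseteq\mathcal M'_l$. In particular $|I_l|\le b$ and $|I'_l|\le mb$, so

$$h\sum_l(|I_l|+|I'_l|)\ge\frac hb\Big(1+\frac1m\Big)\sum_l|I_l||I'_l|\ge\frac{\theta^2}2|\mathcal C_\pi|.$$

Suppose each vertex chooses a uniform Reduce server and a uniform $m$-set of Map servers, all independently. The containments above then have probability at most

$$K^{-\sum_l|I_l|}(m/K)^{\sum_l|I'_l|}\le e^{-\theta^2|\mathcal C_\pi|/2}.$$

By Stirling's formula, these choices form a regular allocation with probability $e^{-o(n)}$. Conditioned on that event, they have the law of $A'$. Therefore $\mathbb P(\pi)\le e^{o(n)-\theta^2|\mathcal C_\pi|/2}$. Summing over patterns gives

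$$\log\mathbb E_{A'}e^{\theta^2|\mathcal C|/2}=O(n/\eta+\eta nh).\tag{7}$$

*Step 4: Conclusion.* There are at most $K^{(m+1)n}=e^{O(nh)}$ regular allocations. Apply the Gaussian maximum bound to $W(\mathcal C_\pi)$ over patterns, and to $W(\mathcal C\setminus\mathcal C_\pi)$ over allocations:

$$\mathbb E\max_{A'}W(\mathcal C)=O\big(\sqrt{\Lambda n/\eta}+\sqrt{\eta\Lambda nh}\big).\tag{8}$$

With $\eta=h^{-1/2}$, equations (6)–(8) give $\mathsf D=O(nh^{3/4})$. By (5), $\mathbb EF(W)\ge(1-O(h^{-1/8}))\theta\Lambda$. Finally, $\theta\Lambda=n^{3/2}\sqrt{2m(m+1)h/K}$. ∎

## V. Converse for Growing Average Degree

We begin with a bound that holds for each graph separately. Its proof is the induction of [1]–[3].

**Lemma 6.** For every graph and allocation, $n^2L_A(r,G)\ge\sum_jU_j/s_j$.

*Proof.* For $Q\subseteq[K]$, let $Z_Q$ consist of all values Mapped or Reduced at some server outside $Q$. Put $X_Q=(X_k)_{k\in Q}$ and $H_Q=H(X_Q\mid Z_Q)/T$. Call a value $v_{i,j}$ with $i\in\mathcal R_k$ *internal* to $Q$ if $k\notin\mathcal S_j$ and $\mathcal S_j\cup\{k\}\subseteq Q$.

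We show by induction that $H_Q$ is at least the sum of $1/s_j$ over the internal values. There are none if $|Q|=1$. For $|Q|\ge2$, let $\mathbf v_k$ denote the values Mapped at $k$. Subadditivity gives $\sum_{k\in Q}H(X_k\mid Z_Q)\ge TH_Q$, so

$$(|Q|-1)TH_Q\ge\sum_{k\in Q}H(X_Q\mid X_k,Z_Q)\ge\sum_{k\in Q}H(X_Q\mid\mathbf v_k,Z_Q).$$

Together, $X_Q$, $\mathbf v_k$ and $Z_Q$ determine every value Reduced at $k$. The $k$th summand on the right therefore equals $T(b_k+H_{Q\setminus\{k\}})$, where $b_k$ counts the internal values Reduced at $k$.

An internal value is counted once in $\sum_kb_k$, and it remains internal to $|Q|-s_j-1$ of the sets $Q\setminus\{k\}$. By induction it contributes at least $1+(|Q|-s_j-1)/s_j=(|Q|-1)/s_j$. This completes the induction. Now take $Q=[K]$. ∎

Suppose $t\ge0$ and $0\le Y_j\le U_j+ts_j$ for all $j$. Lemma 6, the Cauchy–Schwarz inequality and $\sum_js_j=rn$ give

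$$rn^2L_A(r,G)\ge\frac1n\Big(\sum_j\sqrt{Y_j}\Big)^2-rtn.\tag{9}$$

Take $t=\lambda$ and $Y_j=V_j:=U_j+\lambda s_j$. The empirical variance of the numbers $\sqrt{V_j}$ is at most their mean square distance from $\sqrt d$. Hence

$$rn^2L_A(r,G)\ge U(A)-\sum_j\big(\sqrt{V_j}-\sqrt d\big)^2.\tag{10}$$

The last sum limits the benefit of unequal replication. To control it over all allocations, we use the next lemma.

**Lemma 7.** Let $\mathbf N_j=(N_{j1},\dots,N_{jK})$, and let $\mathbf N$ consist of $K$ independent copies of $N$. For every real function $f$ and every $\theta>0$,

$$\mathbb E\max_{\mathcal R}\frac1n\sum_jf(\mathbf N_j)\le\frac{2\log K+\log\mathbb Ee^{\theta f(\mathbf N)}}\theta ,$$

where the maximum is over Reduce allocations.

*Proof.* Finner's inequality [18] states that $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. For fixed $\mathcal R$, each edge indicator enters at most two vectors $\mathbf N_j$. So

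$$\mathbb Ee^{(\theta/2)\sum_jf(\mathbf N_j)}\le\big(\mathbb Ee^{\theta f(\mathbf N)}\big)^{n/2}.$$

Sum over the at most $K^n$ choices of $\mathcal R$ and apply Jensen's inequality. ∎

*Proof of Converse for Theorem 1.* The number $\sqrt{V_j}$ is the Euclidean norm of the vector with entries $\sqrt{N_{jk}}$ for $k\notin\mathcal S_j$ and $\sqrt\lambda$ for $k\in\mathcal S_j$. By the triangle inequality,

$$(\sqrt{V_j}-\sqrt d)^2\le\sum_k(\sqrt{N_{jk}}-\sqrt\lambda)^2.$$

The Chernoff bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give $\mathbb P((\sqrt N-\sqrt\lambda)^2\ge y)\le2e^{-y}$. Thus $\mathbb Ee^{(\sqrt N-\sqrt\lambda)^2/2}\le3$. By Lemma 7 with $\theta=1/2$, the last sum in (10) has expected maximum $O(n)$. Lemma 4 now yields

$$\Delta_n\le\sqrt{d(1-p)}\,c_n(\mathcal A(r))+O(d^{1/3}).$$

Set $c^+_{K,r}=\limsup_nc_n(\mathcal A(r))$ and $b=n/K$. Complementing the Map sets if $r>K/2$, as in Section IV-C, we obtain

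$$c_n(\mathcal A(r))\le Kn^{-3/2}\,\mathbb E\max_{|R|=b,\ |M|=mb}W(R,M).$$

We bound this maximum in two ways.

First, consider pairs with $|R\cap M|=\alpha b$, where $0\le\alpha\le1$. For these, $\operatorname{Var}W(R,M)\le(m+\alpha^2)b^2$. Choosing $R\cup M$ and then dividing it into three parts shows that there are at most $(3e/\nu)^{(m+1-\alpha)b}$ such pairs. Moreover,

$$(m+\alpha^2)(m+1-\alpha)=m(m+1)-\alpha(1-\alpha)(m-\alpha)\le m(m+1).$$

By a union bound, for $x\ge0$ the maximum exceeds $b^{3/2}\sqrt{2m(m+1)\log(3e/\nu)}+x$ with probability at most $(b+1)e^{-x^2/(2(m+1)b^2)}$. Integrating this tail adds only $O(b\sqrt{\log b})$, so

$$c^+_{K,r}\le\sqrt{\frac{2m(m+1)\log(3e/\nu)}K}.\tag{11}$$

Second, fix $R$. For every $t$,

$$\max_MW(R,M)\le\nu nt+\sum_j\big(W(R,\{j\})-t\big)_+.$$

Each $W(R,\{j\})$ is centered normal with variance $b$. By (3), the left side has expectation at most $n\sqrt b\,\varphi(\Phi^{-1}(\nu))$. It is also $b\sqrt{m+1}$-Lipschitz in $W$. Maximizing over at most $(eK)^b$ sets $R$ gives

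$$c^+_{K,r}\le\sqrt K\,\varphi(\Phi^{-1}(\nu))+\sqrt{\frac{2(m+1)\log(eK)}K}.\tag{12}$$

If the Reduce sets are fixed in advance, the second term is absent, which justifies Remark 1.

Along a sequence with $K\to\infty$ and $\nu\to0$, the upper estimate in (2) follows from (11) and (4). If $\nu$ stays bounded away from zero, it follows from (12). Every sequence has a subsequence of one of these types, so the estimate is uniform in $r$. Finally, the two bounds on $\Delta_n$ at $p=1/2$ show that $c^-_{K,r}\le c^+_{K,r}$. ∎

## VI. Achievability and Converse for Bounded Average Degree

Suppose $np\to d\in(0,\infty)$ and let $\xi\sim\mathrm{Poisson}(\lambda)$. Then $N$ converges in law to $\xi$ with bounded second moments, so $\gamma(N)\to\gamma(\xi)$. Lemmas 2 and 3 give

$$\liminf\Delta_n\ge\big(1-1/\sqrt{2m}\big)KJ_\xi(\mu).\tag{13}$$

We prove the converses for each $n$, with $d=np$, and then pass to the limit.

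### A. Proof of Theorem 2

Appendix B shows that $KJ_\xi(\mu)$ is at least an absolute positive constant times $\Gamma$. With (13), this proves achievability.

For the converse, let $\theta=\log(1+\sqrt{\ell/\lambda})$, so that $\theta\tau=\ell$. For both signs,

$$\log\mathbb Ee^{\pm\theta(N-\lambda)}\le\lambda(e^\theta-1-\theta)\le\tfrac12\lambda(e^\theta-1)^2=\ell/2.$$

Hence $\mathbb Ee^{\theta(|N-\lambda|-2\tau)_+}\le1+2e^{-\ell}\le1+\nu$. Since $m\ell\ge\log(eK)$, Lemma 7 gives

$$\mathbb E\max_{\mathcal R}\sum_{j,k}\big(|N_{jk}-\lambda|-2\tau\big)_+\le\frac{n(2\log K+m)}\theta\le3m\tau n.$$

Let $g_j$ be the sum of $N_{jk}-\lambda$ over $k\in\mathcal S_j$ if $\mu\le1/2$, and over $k\notin\mathcal S_j$ otherwise. These sums contain $mn$ terms in total. Therefore

$$\mathbb E\max_A\sum_j|g_j|\le5m\tau n.$$

If $\mu>1/2$, then $V_j=d+g_j$. If $\mu\le1/2$, then $V_j=D_j-g_j$, where the degree $D_j$ does not depend on $A$ and has mean $d$. In both cases $U(A)=\sum_jV_j-\mu dn$, so

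$$\mathbb E\min_AU(A)\ge nd(1-\mu)-5m\tau n.$$

Using $(\sqrt x-\sqrt y)^2\le|x-y|$, we also have in both cases

$$(\sqrt{V_j}-\sqrt d)^2\le2|g_j|+2(\sqrt{D_j}-\sqrt d)^2,\qquad \mathbb E(\sqrt{D_j}-\sqrt d)^2\le\frac{\operatorname{Var}D_j}d\le1.$$

Thus (10) gives $\Delta_n\le15m\tau+2$.

As $\ell\le K$, concavity of the logarithm gives

$$\theta\le\max\{1,d^{-1/2}\}\log(1+K)\le\max\{1,d^{-1/2}\}\,m\ell.$$

So $m\tau\ge\min\{1,\sqrt d\}$. For $d\ge1$ we get $\Delta_n\le17m\tau$, and for $d<1$ we have $\Delta_n\le d\le m\tau$. The bound $\Delta_n\le d(1-\mu)$ always holds, so $\Delta_n\le17\Gamma$. ∎

### B. Proof of Theorem 3

By (3), $\Psi=d(1-\mu)-KJ_\xi(\mu)$. The number $J_\xi(\mu)$ is the covariance of the quantile function of $\xi$ with the indicator of $[1-\mu,1]$. Hence

$$KJ_\xi(\mu)\le K\sqrt{\lambda\mu(1-\mu)}\le\sqrt{dm}.$$

Achievability now follows from (13).

For the converse, the term $t=0$ in $\Psi$ is zero, so fix an integer $t\ge1$. Put

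$$Y_j=\sum_k\min(N_{jk},t),\qquad y=K\,\mathbb E\min(N,t),\qquad x=\frac1n\sum_j(y-Y_j)_+\le y.$$

Then $Y_j\le U_j+ts_j$ and $\sqrt{Y_j}\ge\sqrt y-(y-Y_j)_+/\sqrt y$. By (9),

$$rnL_A(r,G)\ge(y-x)^2/y-rt\ge y-rt-2x.\tag{14}$$

Write $N-\lambda=B_1+B_2$, where $B_1$ and $B_2$ are the centered versions of $\min(N,t)$ and $(N-t)_+$. Both are nondecreasing in $N$. For $\theta>0$, Chebyshev's association inequality and Jensen's inequality give

$$e^{\lambda\theta^2/2}\ge\mathbb Ee^{-\theta(N-\lambda)}\ge\mathbb Ee^{-\theta B_1}\,\mathbb Ee^{-\theta B_2}\ge\mathbb Ee^{-\theta B_1}.$$

So $\mathbb Ee^{\theta(y-Y_j)_+}\le2e^{d\theta^2/2}$ for fixed Reduce sets. Lemma 7, optimized over $\theta$, gives $\mathbb E\max_{\mathcal R}x\le\sqrt{6d\log K}$. Insert this into (14), let $n\to\infty$, and choose the best $t$. Since $2\sqrt6<5$, the theorem follows. ∎

### C. Proof of Corollary 1

If $np\to\infty$, Theorem 1 gives $\Delta_n=o(d)$. Otherwise, $np$ has a finite limit along a subsequence. If that limit is positive, Theorem 2 keeps $\Delta_n/d$ bounded away from zero along the subsequence.

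Suppose the limit is zero. When $e(\mathcal V,\mathcal V)\le n/K$, one server can Map and Reduce all nonisolated vertices, and no communication is needed. In the remaining cases, uncoded delivery sends at most $e(\mathcal V,\mathcal V)$ values. Therefore

$$n^2\widehat L(r)\le\frac Kn\,\mathbb E\big[e(\mathcal V,\mathcal V)^2\big]\le\frac Kn\big(n^2d^2+2nd\big)=o(nd),$$

and $\widehat L(r)/p\to0$ along the subsequence. ∎

## VII. Conclusion and Future Work

For fixed $K$ and $r$, the trade-off of [1] survives graph-dependent allocation exactly when the average degree diverges. We determined the second-order coefficient in that regime asymptotically in $K$. For bounded degree, we determined the saving within an absolute constant factor, and found the limiting load when the degree and $r$ are proportional to $K$.

Several questions remain. We have not shown that $c^-_{K,r}=c^+_{K,r}$ for a fixed $K$. The greedy allocation is efficient, but the allocation that gains the factor $\sqrt{1+1/m}$ for bounded $m$ is found by exhaustive search. Our achievability proofs also do not address clusters whose size grows with $n$ at a prescribed rate.

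## Appendix A. Proof of Lemma 2

Consider the greedy allocation before rebalancing. Its number $U$ of missing values satisfies $\mathbb EU=n(d(1-\mu)-\gamma(N))$. By symmetry among the servers, $\mathbb E|\mathcal M_k|=rn/K$, and all $z_{Q,k}$ have the same mean $\bar z$.

The Paley–Zygmund inequality gives $\mathbb P(N\ge\lambda/2)\ge\lambda/(4+4\lambda)$, which is bounded away from zero. Hence

$$\bar z\ge n\binom Kr^{-1}\mathbb E\min_kN_{1k}=\Omega(nd).$$

Each of $z_{Q,k}$ and $|\mathcal M_k|$ is a sum $\sum_jf_j$ in which every edge indicator and tie-breaking variable enters at most two terms. The orthogonal Hoeffding decomposition then gives $\operatorname{Var}\sum_jf_j\le2\sum_j\operatorname{Var}f_j$. Thus $\operatorname{Var}z_{Q,k}=O(nd^2)$ and $\operatorname{Var}|\mathcal M_k|=O(n)$.

Let $\Xi=\sum_{j,k}(N_{jk}-\lambda)^2$, so that $\mathbb E\Xi\le nd$. By the Chebyshev and Markov inequalities, the bounds

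$$|z_{Q,k}-\bar z|\le n^{4/5}d,\qquad \big||\mathcal M_k|-rn/K\big|\le n^{4/5},\qquad \Xi\le n^{11/10}d^2$$

all hold, except with probability $\varepsilon_n=O(n^{-3/5}+n^{-1/10}/d)=o(d^{-1/2})$.

On this event, rebalancing affects a set $\mathcal J$ of $O(n^{4/5})$ vertices. By Cauchy–Schwarz,

$$\sum_{j\in\mathcal J}\sum_k|N_{jk}-\lambda|=O(n^{2/5}\sqrt\Xi).$$

Each $z_{Q,k}$ therefore changes by $O(n^{19/20}d)=o(\bar z)$, and Lemma 1 applies for large $n$. Every vertex keeps $r$ copies, so $U$ changes by $O(n^{2/5}\sqrt\Xi)$. The expectation of this quantity is $o(n\sqrt d)$.

Outside the event, deliver the missing values uncoded. Since $\operatorname{Var}e(\mathcal V,\mathcal V)\le2nd$, this adds at most $nd\,\varepsilon_n+\sqrt{2nd}=o(n\sqrt d)$ values in expectation. Altogether,

$$rn^2\widehat L(r)\le n\big(d(1-\mu)-\gamma(N)\big)+o(n\sqrt d).\qquad∎$$

## Appendix B. A Poisson Estimate

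Let $\xi\sim\mathrm{Poisson}(\lambda)$ and $J=J_\xi$. We show that $J(\mu)$ is at least an absolute positive constant times $\Gamma/K=\min\{\lambda(1-\mu),\nu\tau\}$.

The function $J$ is concave and vanishes at $0$ and $1$. An event $B$ of probability $\beta\in(0,1)$ satisfies $\mathbb E[(\xi-\lambda)\mathbf 1_B]\le J(\beta)$. Therefore

$$J(\mu)\ge\min\Big\{\frac\mu\beta,\frac{1-\mu}{1-\beta}\Big\}\,\mathbb E[(\xi-\lambda)\mathbf 1_B].$$

Put $\epsilon=1$ if $\mu\le1/2$, and $\epsilon=-1$ otherwise. Taking for $B$ an upper tail, or the complement of a lower tail, we obtain for every $\delta>0$

$$J(\mu)\ge\frac\nu2\,\mathbb E|\xi-\lambda|,\qquad J(\mu)\ge\delta\min\Big\{\nu,\ \tfrac12\mathbb P\big(\epsilon(\xi-\lambda)\ge\delta\big)\Big\}.\tag{15}$$

Note that $e^{-\ell}=\nu/e$, $\ell\ge1$ and $\tau\ge\sqrt{\lambda\ell}$.

*Case 1: $\lambda\ge1$ and $\ell\le144\lambda$.* Here $\tau\le5\sqrt{\lambda\ell}$. Hölder's inequality and $\mathbb E(\xi-\lambda)^4=\lambda+3\lambda^2$ give $\mathbb E|\xi-\lambda|\ge\sqrt\lambda/2$. So the first bound in (15) suffices if $\ell\le2304$.

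If $\ell>2304$, let $w=\sqrt{\lambda\ell}/12\le\lambda$ and $B=\{\epsilon(\xi-\lambda)\ge w/2\}$. Under the law $\mathrm{Poisson}(\lambda+\epsilon w)$, Chebyshev's inequality gives $B$ probability at least $1-1152/\ell\ge1/2$. The likelihood ratio of that law to $\mathrm{Poisson}(\lambda)$ has second moment $e^{w^2/\lambda}\le e^\ell$. By Cauchy–Schwarz, $\mathbb P(B)\ge e^{-\ell}/4$. Apply (15) with $\delta=w/2$.

Outside Case 1, we have $\lambda<\ell$.

*Case 2: Case 1 fails and $\mu>1/2$.* Then $\mathbb P(\xi=0)\ge e^{-\ell}$. Taking $\delta=\lambda$ in (15) gives $J(\mu)\ge\lambda(1-\mu)/(2e)$.

*Case 3: Case 1 fails and $\mu\le1/2$.* Now $\tau\le2\ell$. Let $t=\lfloor\tau/4\rfloor\le\ell/2$.

If $t\ge2\lambda$, then $t\ge\tau/8$, $\lambda\le\ell/4$, and $t\log(t/\lambda)\le\frac\tau4\log(\ell/\lambda)\le\ell/2$. Hence

$$\mathbb P(\xi=t)\ge e^{-\lambda}(\lambda/t)^t\ge e^{-\ell}.$$

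Apply (15) with $\delta=t-\lambda\ge\tau/16$.

If $t<2\lambda$, then $\tau<8\lambda+4$. We must have $\lambda<1$, since otherwise $\sqrt{\lambda\ell}\le\tau<12\lambda$ would place us in Case 1. Thus $\tau<12$, and $q=\mathbb P(\xi>0)$ lies in $[\lambda/2,\,1-1/e]$. The part of the integral in (3) over $[0,1)$ gives

$$J(\mu)\ge\min\{q,\mu\}\big(1-\max\{q,\mu\}\big)\ge\frac1e\min\{\lambda/2,\nu\}\ge\frac{\Gamma}{12eK}.\qquad∎$$
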